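# Universal methods for sectorial variational inequalities: the price of acceleration in the stochastic and Hölder cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal methods for convex minimization and for monotone variational inequalities obey two laws. The stochastic rate is the noise-free rate plus $\sigma D/\sqrt N$, and the exponent of the Hölder rate is affine in the Hölder exponent $\nu$. We study the classes between these two problems: operators whose Jacobians have numerical range in a sector of half-angle $\theta\in(0,\pi/2)$. We prove that both laws fail at every such angle, for all randomized first-order methods, and we find exactly where the first one survives. For noise $\sigma=LDN^{-s}$, the rate $LD^2N^{-2+2\theta/\pi}+\sigma D/\sqrt N$ is attainable up to $N^{o(1)}$ if and only if $s\le 1/2$ or $s\ge 3/2-\theta/\pi$. Thus any fixed asymmetry, however small, delays the statistical rate as much as general monotonicity does. We also give a method that adapts to the noise and to the Hölder parameters. With an exact oracle it improves on the universal mirror prox rate whenever $\nu>e^{-\pi\cot\theta}$.

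**Keywords:** Variational inequality · Sectorial operator · Hölder continuous operator · Universal method · Stochastic oracle · Lower complexity bound

## 1 Introduction

Monotone variational inequalities (VIs) give one language for minimization, saddle point and equilibrium problems. Their basic solvers are the extragradient method (Korpelevich, 1976) and Mirror Prox (Nemirovski, 2004). For an $L$-Lipschitz operator on a set of diameter $D$, observed with variance $\sigma^2$, the error after $N$ oracle calls is $O(LD^2/N+\sigma D/\sqrt N)$ (Juditsky et al., 2011). For gradients of convex functions, the first term improves to $LD^2/N^2$ at no cost in the second (Lan, 2012).

Universal methods reach such bounds without knowing the smoothness or the noise level. For minimization with a $\nu$-Hölder gradient, the deterministic term decays as $N^{-(1+3\nu)/2}$ (Nesterov, 2015; Rodomanov et al., 2024). Klimza et al. (2024) proposed a universal method for VIs with the rate $N^{-(1+\nu)/2}$. Chakraborty et al. (2026) revisited its analysis and extended the result.

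A method meant to be optimal without knowledge of the problem class must also face the operators between these two cases. The classical measure of the distance from a gradient is the half-angle $\theta$ of a sector containing the numerical range of the Jacobian (compare Asplund, 1970). Gradients have $\theta=0$, and general monotone operators have $\theta=\pi/2$. For linear systems, polynomial approximation on a sector leads to the exponent
$$\alpha=2-2\theta/\pi ;$$
see Nevanlinna (1993) for the general theory. Azizian et al. (2020) used such spectral arguments to accelerate smooth games locally. Chen et al. (2017) and Lee et al. (2026) obtain global acceleration, with separate oracles for a gradient part and a monotone part.

The two known cases suggest that the optimal stochastic and Hölder rates at angle $\theta$ are
$$\frac{LD^2}{N^{\alpha}}+\frac{\sigma D}{\sqrt N}\qquad\text{and}\qquad \frac{L_\nu D^{1+\nu}}{N^{\bar\gamma}},\quad \bar\gamma=\frac{1-\nu}{2}+\nu\alpha . \tag{1}$$
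Both rates are attainable at $\theta=0$ and at $\theta=\pi/2$. We show that neither is attainable at any angle in between. A conflict between acceleration and inexactness is known for biased errors (Devolder et al., 2014). Here it arises with unbiased noise, and also with an exact Hölder oracle.

### 1.1 Contributions

- We determine, at the level of exponents, all noise levels $\sigma=LDN^{-s}$ at which the first rate in (1) is attainable. They are $s\le1/2$ and $s\ge3/2-\theta/\pi$ (Theorem 3). In particular, the rate $\sigma D/\sqrt N$ sets in after $(LD/\sigma)^{2/3}$ calls for gradients, but only after $(LD/\sigma)^{2-o(1)}$ calls for every fixed $\theta>0$.
- We prove that the optimal Hölder exponent is strictly less than $\bar\gamma$ for all $\nu\in(0,1)$. As $\nu\to0$, it equals $(1+\nu)/2+o(\nu)$ (Theorem 2). So the exponent of Klimza et al. is optimal to first order in $\nu$, even at arbitrarily small angles.
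- We construct a method that needs neither $\nu$, $L_\nu$ nor $\sigma$. It has an explicit trade-off between acceleration and sensitivity to noise (Theorem 1).

We do not determine the exact exponent for $1/2<s<3/2-\theta/\pi$, or for a fixed $\nu\in(0,1)$. In those ranges we give two-sided bounds.

### 1.2 Paper Organization

Sect. 2 defines the operator class and the complexity exponents. Sect. 3 presents the method and its analysis. Sect. 4 constructs hard operators and derives the results for the deterministic and stochastic settings. Sect. 5 lists what remains open.

## 2 Preliminaries and Problem Statement

The norm $\|\cdot\|$ is Euclidean and $[t]_+=\max\{t,0\}$. The expression $t_+^{-c}$ equals $t^{-c}$ for $t>0$ and $0$ otherwise. We fix $\theta\in(0,\pi/2)$ and put $S_\theta=\{z\in\mathbb C:\operatorname{Re}z\ge\cot\theta\,|\operatorname{Im}z|\}$.

Let $Q\subset\mathbb R^n$ be convex and compact, with diameter at most $D$. The VI for a monotone operator $g:Q\to\mathbb R^n$ asks for $x^*\in Q$ with $\langle g(u),x^*-u\rangle\le0$ for all $u\in Q$. The error of a point $x\in Q$ is
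$$\operatorname{Gap}(x)=\max_{u\in Q}\langle g(u),x-u\rangle\ge0 .$$
The operator is $\nu$-Hölder if $\|g(x)-g(y)\|\le L_\nu\|x-y\|^\nu$ on $Q$.

**Definition 1.** A map on a closed convex set $K$ is *sectorial* if it is a locally uniform limit of $C^1$ maps whose Jacobians $J$ satisfy, at all points of $K$,
$$\zeta^*J\zeta\in S_\theta\quad\text{for all }\zeta=u+iv\text{ with }u,v\text{ parallel to the affine hull of }K. \tag{2}$$

In real terms, (2) reads $\cot\theta\,|\langle Ju,v\rangle-\langle Jv,u\rangle|\le\langle Ju,u\rangle+\langle Jv,v\rangle$. Sectorial maps are monotone. The class is closed under nonnegative combinations, locally uniform limits and pull-backs $x\mapsto A^\top g(Ax+c)$. A continuous map that is $C^1$ and satisfies (2) on the relative interior of $K$ is sectorial, as one sees by contracting $K$ toward an interior point.

**Example 1 (Minimization).** The gradient of a convex $C^2$ function is sectorial for every $\theta$.

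**Example 2 (Saddle points).** Let $f(x,y)$ be convex-concave and $C^2$, and let $g=(\nabla_xf,-\nabla_yf)$. Then
$$\zeta^*J\zeta=\zeta_1^*f_{xx}\zeta_1-\zeta_2^*f_{yy}\zeta_2+2i\operatorname{Im}(\zeta_1^*f_{xy}\zeta_2).$$
Hence (2) holds if $\langle u,f_{xy}v\rangle^2\le\tan^2\theta\,\langle u,f_{xx}u\rangle\langle v,-f_{yy}v\rangle$ for all $u,v$.

**Assumption 1 (Bounded variance).** A call at $x\in Q$ returns a vector $\hat g(x)$, computed from fresh randomness, with $\mathbb E\,\hat g(x)=g(x)$ and $\mathbb E\|\hat g(x)-g(x)\|^2\le\sigma^2$.

A *method* is any randomized procedure that knows $Q$ and the parameters of the class, makes $N$ calls in $Q$, and returns a point of $Q$. We normalize $D=1$ and allow all dimensions.

- Let $\mathcal R_N(\sigma)$ be the minimax expected gap for $1$-Lipschitz sectorial operators under Assumption 1.
- Let $\mathcal H_N(\nu)$ be the minimax expected gap for sectorial operators with $L_\nu=1$ and an exact oracle.

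For $s>0$ and $\nu\in(0,1)$, define
$$E(s)=\liminf_{N\to\infty}\frac{-\ln\mathcal R_N(N^{-s})}{\ln N},\qquad \gamma(\nu)=\liminf_{N\to\infty}\frac{-\ln\mathcal H_N(\nu)}{\ln N}.$$
All our bounds hold equally with $\limsup$. The prediction (1) is $E(s)=\min\{\alpha,s+1/2\}$ and $\gamma(\nu)=\bar\gamma$.

We use one classical lower bound: $\mathcal R_N(\sigma)\ge c\sigma/\sqrt N$ for an absolute constant $c>0$. It holds already for constant operators on a segment (Nemirovski and Yudin, 1983). Thus
$$E(s)\le s+1/2. \tag{3}$$

## 3 Universal proximal method with memory

The method has a parameter $\beta\in(0,1)$. Put
$$q=e^{-\pi(1-\beta)\cot\theta},\qquad \phi=\arctan\Big(\frac{1-q}{1+q}\tan\frac{\pi\beta}{2}\Big),\qquad \kappa_\pm=\frac\beta2\pm\frac\phi\pi .$$
Then $0<\kappa_-<\kappa_+<1$, and
$$\kappa_\pm\to0,\quad \frac{\kappa_-}{\kappa_+}\to e^{-\pi\cot\theta}\quad(\beta\to0);\qquad \kappa_+\to1-\frac\theta\pi,\quad \kappa_-\to\frac\theta\pi\quad(\beta\to1). \tag{4}$$
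In this section, constants $C$ and $O(\cdot)$ depend only on $\theta$ and $\beta$.

### 3.1 An inequality that replaces the objective function

Put $a_0=0$, and for $j\ge1$ let
$$a_j=C\int_0^1\!\!\int_0^1(j+t-t')^{-1-\beta}\,dt\,dt',\qquad a_{-j}=qa_j,$$
normalized so that $\sum_{j\in\mathbb Z}a_j=1$.

The first lemma is a multiplier inequality in the sense of Zames and Falb (1968), for maps that need not be gradients. Its proof uses an oblique form of the extension of Caffarelli and Silvestre (2007). For nonsymmetric extensions, see Kwaśnicki (2022).

**Lemma 1.** Let $0\in Q$, and let $g$ be a $C^1$ map that satisfies (2) on $Q$, with $g(0)=0$. For every finitely supported sequence $(x_k)_{k\in\mathbb Z}$ in $Q$,
$$\sum_k\Big\langle g(x_k),\,x_k-\sum_ja_jx_{k-j}\Big\rangle\ge0 .$$

*Proof.* Write $\tau=\cot\theta$. Define $\Theta$ on $[0,\pi]$ by
$$\Theta'(\vartheta)=-C_0(\sin\vartheta)^{\beta-1}e^{-(1-\beta)\tau\vartheta},\qquad\Theta(0)=1,\quad\Theta(\pi)=0 .$$
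For $y>0$, let $(r_k,\vartheta_k)$ be the polar coordinates of $(t-k,y)$, and set
$$X(t,y)=\sum_k(x_k-x_{k-1})\Theta(\vartheta_k)=\sum_kx_k\big(\Theta(\vartheta_k)-\Theta(\vartheta_{k+1})\big).$$
This is a convex combination of points of $Q$. Its boundary value is $x(t)=x_k$ on $(k,k+1)$. Since $\Theta''+(1-\beta)(\cot\vartheta+\tau)\Theta'=0$, we have
$$\partial_t\big(y^{1-\beta}(X_t+\tau X_y)\big)+\partial_y\big(y^{1-\beta}(X_y-\tau X_t)\big)=0 .$$
For $G=g(X)$, condition (2) gives
$$\langle G_t,X_t+\tau X_y\rangle+\langle G_y,X_y-\tau X_t\rangle\ge0 .$$
Multiply this inequality by $y^{1-\beta}$ and apply the divergence theorem on $\{y>\varepsilon,\ t^2+y^2<R^2\}$.

On the circular arc, $\|G\|=O(1/R)$ and $y^{1-\beta}\|\nabla X\|=O(R^{-\beta})$, with constants depending on $g$ and the sequence. Its contribution therefore vanishes as $R\to\infty$. On the lower side, the outward flux of the $k$th summand is
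$$-y^{1-\beta}(\partial_y-\tau\partial_t)\Theta(\vartheta_k)=C_0r_k^{-\beta}e^{-(1-\beta)\tau\vartheta_k}(\cos\vartheta_k+\tau\sin\vartheta_k).$$
It is bounded by $C|t-k|^{-\beta}$ and tends to $C_0[(t-k)_+^{-\beta}-q(k-t)_+^{-\beta}]$ as $y\to0$. Letting $\varepsilon\to0$ and then $R\to\infty$, we obtain
$$\int_{\mathbb R}\Big\langle g(x(t)),\sum_k(x_k-x_{k-1})\big[(t-k)_+^{-\beta}-q(k-t)_+^{-\beta}\big]\Big\rangle dt\ge0 .$$
The inner sum equals
$$\beta\int_0^\infty\big[x(t)-x(t-v)+q\,(x(t)-x(t+v))\big]v^{-1-\beta}dv .$$
Integrating over each interval $(k,k+1)$ gives the claim. ∎

We now apply the Wiener–Hopf factorization of random walk theory (Feller, 1971). Let $\rho\in(0,1]$, and let $S$ be the shift $(Sx)_k=x_{k-1}$ on $\ell^2(\mathbb Z)$. Put $A=\sum_ja_je^{-\rho|j|}S^j$. Its coefficients are nonnegative and sum to less than one. Hence
$$-\log(I-A)=\sum_{i\ge1}A^i/i=\sum_{j\in\mathbb Z}c_jS^j$$
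with summable $c_j\ge0$. Define $\lambda_j$ and $d_j$ by
$$\sum_{j\ge0}\lambda_jz^j=\exp\sum_{j\ge1}c_je^{-\rho j}(z^j-1),\qquad \sum_{j\ge0}d_jz^j=\exp\sum_{j\ge1}c_{-j}e^{-\rho j}(1-z^j).$$
The operators $U=\sum_j\lambda_je^{\rho j}S^j$ and $W=\sum_jd_je^{\rho j}S^j$ have summable coefficients. Comparing logarithms gives
$$(I-A)U=c\,W^*\quad\text{for some }c>0. \tag{5}$$

**Lemma 2.** We have $\lambda_j\ge0$, $\sum_j\lambda_j=\sum_jd_j=1$, and $d_j\le0$ for $j\ge1$. Moreover,
$$\lambda_0\le C\rho^{\kappa_+},\qquad 1<d_0\le C\rho^{-\kappa_-}.$$

*Proof.* The sign of $\lambda_j$, the two sums and the bound $d_0>1$ follow from the definitions. On the left side of (5), negative powers of $S$ come only from $-AU$. Hence $d_j\le0$ for $j\ge1$.

For $|\omega|\le\pi$, put $\zeta=\rho+i\omega$. The symbol of $I-A$ is
$$\Psi(\omega)=\sum_{j\ge1}a_j\big[(1-e^{-j\zeta})+q(1-e^{-j\bar\zeta})\big].$$
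Let $f(v)=1-e^{-v\zeta}$, and let $\tilde f$ be its linear interpolant at the integers. Then $\sum_{j\ge1}a_jf(j)=C\int_0^\infty\tilde f(v)v^{-1-\beta}dv$ and $|f-\tilde f|\le2|\zeta|\min\{v,1\}$. Also, $\int_0^\infty f(v)v^{-1-\beta}dv=\Gamma(1-\beta)\zeta^\beta/\beta$. Thus
$$\Psi=C(\zeta^\beta+q\bar\zeta^\beta)+O(|\zeta|),\qquad\text{and also}\qquad \operatorname{Re}\Psi\ge a_1\operatorname{Re}(1-e^{-\zeta})>0 .$$

Compare $\Psi$ with $\Psi_1=(1-e^{-\zeta})^{\kappa_+}(1-e^{-\bar\zeta})^{\kappa_-}$. Both have modulus of order $|\zeta|^\beta$. For $\omega\ge\rho$, both have argument $\phi+O(\rho/\omega+\omega^{1-\beta})$. Hence $\epsilon=\log\Psi-\log\Psi_1$ satisfies
$$|\epsilon|\le C,\qquad|\operatorname{Im}\epsilon|\le C\big(\rho/|\omega|+|\omega|^{1-\beta}\big).$$

Let $K(\omega)=\sum_{j\ge1}e^{-j\bar\zeta}$. By definition,
$$\ln\lambda_0=\frac1{2\pi}\int_{-\pi}^\pi K\log\Psi\,d\omega,\qquad-\ln d_0=\frac1{2\pi}\int_{-\pi}^\pi\bar K\log\Psi\,d\omega .$$
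With $\Psi_1$ in place of $\Psi$, these integrals equal $\kappa_\pm\ln(1-e^{-2\rho})$. The remainders are real and are bounded by
$$\int_{-\pi}^{\pi}\big(|\operatorname{Re}\epsilon|\,|\operatorname{Re}K|+|\operatorname{Im}\epsilon|\,|\operatorname{Im}K|\big)\,d\omega .$$
This is $O(1)$, because $1+2\operatorname{Re}K$ is the Poisson kernel and $|K|\le C/|\zeta|$. ∎

**Lemma 3.** Let $g$ be sectorial on $Q$, and let $z_k\in Q$ for $k\le N$. Put
$$x_k=\sum_{j\ge0}\lambda_jz_{k-j},\qquad \ell_k=\sum_{j\ge0}d_jg(x_{k-j}).$$
Then for every $u\in Q$,
$$\sum_{k\le N}e^{2\rho k}\langle g(u),z_k-u\rangle\le\sum_{k\le N}e^{2\rho k}\langle\ell_k,z_k-u\rangle .$$

*Proof.* The claim is preserved by uniform limits and by translations of $x$ and $g$. So we may assume that $u=0$ and that $g$ is as in Lemma 1. For any sequence, write $\tilde x_k=e^{\rho k}x_k$ and $\tilde g_k=e^{\rho k}g(x_k)$.

First take an arbitrary finitely supported sequence in $Q$. Apply Lemma 1 to $(x_k\mathbf 1_{k\ge i})_k$, multiply by $e^{2\rho i}-e^{2\rho(i-1)}$, and sum over $i\in\mathbb Z$. The product $\langle g(x_k),x_l\rangle$ receives the weight $e^{2\rho\min\{k,l\}}=e^{\rho(k+l)-\rho|k-l|}$. Hence
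$$\langle\tilde g,(I-A)\tilde x\rangle\ge0 .$$
Since $g$ is Lipschitz, truncation extends this to all sequences in $Q$ with $\tilde x\in\ell^2$.

Now set $z_k=0$ for $k>N$ and take $\tilde x=U\tilde z$. By (5), $\langle W\tilde g,\tilde z\rangle\ge0$, which is the claim. ∎

### 3.2 The method and its analysis

Lemma 3 reduces the VI to regret minimization with losses $\ell_k$. This parallels the online-to-batch conversions of Cutkosky (2019) and Kavis et al. (2019) for gradients.

We minimize the regret by extragradient steps. Line 6 below is a balance equation of the kind used by Rodomanov et al. (2024) and Klimza et al. (2024), in the form of Rule 2 of Chakraborty et al. (2026). Stored samples are correlated with $z_k$, so line 4 removes the resulting bias by a correction as in SAGA (Defazio et al., 2014).

**Algorithm 1** (Universal proximal method with memory).

*Inputs:* $\theta$, $\beta$, $D$, a number $N\ge2$, and a point $x'\in Q$.

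Set $\rho=(\ln N)/N$, $w_k=e^{2\rho(k-N)}$ and $H_0=0$. Choose $y_0\in\arg\min_{x\in Q}\langle\hat g(x'),x\rangle$ and sample $v_0=\hat g(y_0)$. For $k\le0$, set $x_k=z_k=y_0$ and $v_k=v_0$.

For $k=1,\dots,N$:

1. Put $\bar x=\sum_{j\ge1}\lambda_jz_{k-j}$, $\ \bar v=\sum_{j\ge1}d_jv_{k-j}$, and $\tilde\ell_k=\bar v+d_0\,\hat g(\bar x+\lambda_0y_{k-1})$.
2. Take $z_k\in\arg\min_{x\in Q}\{w_k\langle\tilde\ell_k,x\rangle+\tfrac12H_{k-1}\|x-y_{k-1}\|^2\}$.
3. Put $x_k=\bar x+\lambda_0z_k$ and $v_k=\hat g(x_k)$.
4. Draw $j\ge1$ with probability $|d_j|/(d_0-1)$, and put $\hat\ell_k=\bar v+d_0v_k-(d_0-1)(\hat g(x_{k-j})-v_{k-j})$.
5. Take $y_k\in\arg\min_{x\in Q}\{w_k\langle\hat\ell_k,x\rangle+\tfrac12H_{k-1}\|x-y_{k-1}\|^2\}$.
6. With $e_k=w_k\langle\hat\ell_k-\tilde\ell_k,z_k-y_k\rangle$ and $r_k^2=\|z_k-y_{k-1}\|^2+\|z_k-y_k\|^2$, put
$$H_k=H_{k-1}+\frac{[2e_k-H_{k-1}r_k^2]_+}{2D^2+r_k^2}.$$

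*Output:* $\hat z=(1-e^{-2\rho})\sum_{k\le N}w_kz_k$.

The method makes $3N+2$ calls, all in $Q$.

**Lemma 4.** Suppose that $\|g(x)-g(y)\|\le L\|x-y\|+M$ on $Q$. Under Assumption 1,
$$\mathbb E\max_{u\in Q}\sum_{k=1}^Nw_k\langle\ell_k,z_k-u\rangle\le\tfrac52L\lambda_0d_0D^2+14\,d_0(M+\sigma)D\sqrt N .$$

*Proof.* The optimality conditions of lines 2 and 5 give
$$w_k\langle\hat\ell_k,z_k-u\rangle\le\tfrac12H_{k-1}\big(\|y_{k-1}-u\|^2-\|y_k-u\|^2\big)+e_k-\tfrac12H_{k-1}r_k^2 .$$
Line 6 solves the equation $(H_k-H_{k-1})D^2=[e_k-H_kr_k^2/2]_+$. Since $r_k^2\le2D^2$, it follows that $e_k-H_{k-1}r_k^2/2\le2D^2(H_k-H_{k-1})$. Summation gives
$$\sum_{k=1}^Nw_k\langle\hat\ell_k,z_k-u\rangle\le\tfrac52H_ND^2 .$$

Put $L'=L\lambda_0d_0$. Then $\|\hat\ell_k-\tilde\ell_k\|\le L'\|z_k-y_{k-1}\|+\delta_k$, where $(\mathbb E\delta_k^2)^{1/2}\le d_0(M+4\sigma)$. Let $G_k=[H_k-L']_+$. If $G_k>G_{k-1}$, then
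$$(H_k-H_{k-1})D^2\le\delta_kr_k-\tfrac12G_kr_k^2\le\frac{\delta_k^2}{2G_k}.$$
So $G_k^2-G_{k-1}^2\le\delta_k^2/D^2$ in every case. Therefore
$$\mathbb EH_N\le L'+d_0(M+4\sigma)\sqrt N/D .$$

Finally, $\hat\ell_k-\ell_k$ has mean zero given the history up to line 2 of iteration $k$. Its second moment is at most $(4d_0\sigma)^2$, since $\sum_j|d_j|\le2d_0$. Hence
$$\mathbb E\max_u\sum_{k=1}^Nw_k\langle\ell_k-\hat\ell_k,z_k-u\rangle=\mathbb E\max_u\Big\langle\sum_{k=1}^Nw_k(\ell_k-\hat\ell_k),y_0-u\Big\rangle\le4d_0\sigma D\sqrt N .$$
Adding these bounds proves the lemma. ∎

Lemmas 2–4 give the convergence rate.

**Theorem 1.** Let $g$ be sectorial and $\nu$-Hölder for some $\nu\in[0,1]$. Under Assumption 1, Algorithm 1 satisfies
$$\mathbb E\operatorname{Gap}(\hat z)\le C\,N^{\kappa_-}\ln^2N\,\Big(\frac{L_\nu D^{1+\nu}}{N^{(1+\nu)/2+\nu\kappa_+}}+\frac{\sigma D}{\sqrt N}\Big).$$

*Proof.* For every $h>0$, Lemma 4 applies with $L=L_\nu h^{\nu-1}$ and $M=L_\nu h^\nu$. For $k\le0$ we have $\ell_k=g(y_0)$, and these indices carry total weight $N^{-2}$ in $\hat z$. By the choice of $y_0$,
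$$\mathbb E\max_u\langle g(y_0),y_0-u\rangle\le(LD+M+\sigma)D .$$
Lemmas 2–4 now give
$$\mathbb E\operatorname{Gap}(\hat z)\le\frac{(LD+M+\sigma)D}{N^2}+C\rho^{1-\kappa_-}\big(LD^2\rho^{\kappa_+}+(M+\sigma)D\sqrt N\big).$$
Take $h=DN^{-1/2-\kappa_+}$. ∎

Consequently, for every $\beta\in(0,1)$,
$$\gamma(\nu)\ge\frac{1+\nu}2+\nu\kappa_+-\kappa_-,\qquad E(s)\ge\min\Big\{1+\kappa_+,\ s+\frac12\Big\}-\kappa_- . \tag{6}$$

## 4 Lower complexity bounds

This section shows that a polynomial loss, such as the factor $N^{\kappa_-}$ in Theorem 1, cannot be avoided.

The hard operators are inverses of sectorial maps $T$ on the probability simplex $\Delta_m$. One may view $p\in\Delta_m$ as a distribution of mass over $m$ ordered sites, and $T_k(p)$ as the cost of site $k$. The costs will keep the mass away from sites that the method has not discovered, while varying as little as possible.

Let $\Delta_m^j$ be the face supported on sites $1,\dots,j$. The *height* of $T$ is $\max_{p,k,l}|T_k(p)-T_l(p)|$. Adding the same continuous function to all coordinates of $T$ changes neither the height nor sectoriality.

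**Definition 2.** Let $r\ge1$ and $\mu\ge0$. An *$(r,\mu)$-barrier* is a sectorial map $T:\Delta_m\to\mathbb R^m$ with the following properties.

- (B1) $T_1(p)\le\dots\le T_m(p)$ for all $p$.
- (B2) $T_{j+1}(p)-T_j(p)\ge p_j^r$ whenever $j<m$, $p\in\Delta_m^j$ and $p_j\ge\mu$.

A pair $(b,r)$ with $b>0$ and $r>1$ is *admissible* if there is a constant $C$ such that, for every power of two $m$, some $(r,0)$-barrier has height at most $Cm^b$.

### 4.1 Equilibria preserve the sector

Let $\mathbf e_l$ be the coordinate vectors. The set
$$K(p)=\sum_ip_i\operatorname{conv}\{\mathbf e_l:l\ge i\}$$
consists of the distributions obtained from $p$ by moving mass to the right. With $\psi_i(t)=\min_{l\ge i}t_l$, we have $\min_{y\in K(p)}\langle t,y\rangle=\langle\psi(t),p\rangle$.

Let $T$ be continuous and strictly monotone, and let $x\in\mathbb R^m$. The VI for $T+x$ on $K(p)$ has a unique solution $y(p,x)$. This is a Wardrop equilibrium in which mass starting at $i$ may choose any site $l\ge i$. It is characterized by
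$$y\in K(p),\qquad\langle t,y\rangle=\langle\psi(t),p\rangle,\qquad t=T(y)+x. \tag{7}$$

**Lemma 5.** If $T$ is sectorial and strictly monotone, then the maps $x\mapsto-y(\mathbf e_1,x)$ on $\mathbb R^m$ and $p\mapsto\psi(T(y(p,0)))$ on $\Delta_m$ are sectorial.

*Proof.* Take $C^1$ maps $T^\varepsilon\to T$ that satisfy (2). After adding $\varepsilon I$, their Jacobians $J$ are positive definite on the tangent space. Replace $\psi_i$ by the concave function $\psi_i^\varepsilon(t)=-\varepsilon\ln\sum_{l\ge i}e^{-t_l/\varepsilon}$, and consider the system
$$y=\sum_ip_i\nabla\psi_i^\varepsilon(t),\qquad t=T^\varepsilon(y)+x .$$
It has a solution in $K(p)$ by Brouwer's theorem. The solution is unique by concavity and strict monotonicity.

Let $\Sigma=-\sum_ip_i\nabla^2\psi_i^\varepsilon(t)\succeq0$. If a tangent vector $u$ satisfies $u=-\Sigma Ju$, then $\langle Ju,u\rangle\le0$, so $u=0$. By the implicit function theorem, the solution is therefore $C^1$ in $(p,x)$.

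The solution also satisfies $\langle t,y\rangle\le\langle\psi(t),p\rangle+\varepsilon\ln m$. By compactness and (7), it converges to $y(p,x)$ locally uniformly as $\varepsilon\to0$.

Let $B$ be the Jacobian of $\psi^\varepsilon$. For complex increments, $dy=B^\top dp-\Sigma\,dt$ and $dt=J\,dy+dx$. Hence
$$dp^*B\,dt-dy^*dx=dy^*J\,dy+dt^*\Sigma\,dt\in S_\theta .$$
Taking $dx=0$ gives (2) for the smoothed second map. Taking $dp=0$ and conjugating gives (2) for the smoothed first map. ∎

The next lemma shows that (B1) can always be enforced.

**Lemma 6.** Let $T$ be sectorial with height $H$. Suppose that $T_l(p)-T_j(p)\ge2p_j^r$ whenever $l>j$, $p\in\Delta_m^j$ and $p_j\ge\mu$. Then there is an $(r,\mu)$-barrier of height at most $H+1$.

*Proof.* The map $T'_k(p)=T_k(p)+p_k^r$ is sectorial and strictly monotone. Let $y(p,0)$ be its equilibrium, and put $\tilde T(p)=\psi(T'(y(p,0)))$. By Lemma 5, $\tilde T$ is sectorial. It satisfies (B1) and has height at most $H+1$.

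Let $p\in\Delta_m^j$ with $p_j\ge\mu$, and let $y$ solve the VI for $T'$ on $K(p)\cap\Delta_m^j$. Then $y_j\ge p_j$, so $T'_l(y)\ge T'_j(y)+p_j^r$ for all $l>j$. No mass gains by moving beyond $j$, and hence $y=y(p,0)$. The same inequality gives (B2). ∎

### 4.2 Two families of barriers

The first family has an arbitrarily small height exponent, at every positive angle.

**Lemma 7.** For every $b>0$ there is an $r>1$ such that $(b,r)$ is admissible.

*Proof.* Put $w_k=2^{kb/2}$, $W=\sum_{i\ge1}2^{-ib/2}$ and $\delta=1/(2+2W)$. Then $\sum_{i<k}w_i\le Ww_k$.

*Step 1: a planar map.* We construct a number $\varepsilon\in(0,1)$ and a continuous, $1$-homogeneous sectorial map $h=(h_1,h_2)$ on $\mathbb R_+^2$ with
$$h_2(1,0)=1,\qquad h_1(1,0)\le\delta,\qquad h_2(x,1)\le\delta\quad(0\le x\le\varepsilon). \tag{8}$$

Let $a=\cos\theta$ and $f(X,Y)=X^{1-a}Y^{1+a}$. This function is concave in $X$ and convex in $Y$, and $f_{XY}^2=\tan^2\theta\,|f_{XX}|f_{YY}$. By Example 2, the map $(-f_X,f_Y)$ satisfies (2) on the open quadrant. Its pull-back under $X=x+\varepsilon y$, $Y=y+\delta x$ is
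$$h=(\delta f_Y-f_X,\ f_Y-\varepsilon f_X).$$
At $(1,0)$ we have $h_1=2a\delta^{1+a}$ and $h_2\ge2a\delta^a$. For $x\le\varepsilon$ we have $h_2(x,1)\le f_Y\le4\varepsilon^{1-a}$. Choose $\varepsilon$ with $4\varepsilon^{1-a}\le2a\delta^{1+a}$ and divide $h$ by $h_2(1,0)$. This gives (8). Fix $C_h$ such that $|h_i(x,y)|\le C_h(x+y)$.

*Step 2: a sum over a tree.* Let $m=2^K$ and split the sites into dyadic blocks. Write $p(A)=\sum_{i\in A}p_i$, and define
$$G(p)=\sum_{k=0}^{K-1}w_k\sum_{(A,B)}\big[h_1(p(A),p(B))\mathbf 1_A+h_2(p(A),p(B))\mathbf 1_B\big].$$
The inner sum is over sibling blocks of size $2^k$, with $A$ on the left. The map $G$ is sectorial, and its height is at most $2C_hWm^{b/2}$.

Let $p\in\Delta_m^j$ and $l>j$. Let $A\ni j$ and $B\ni l$ be the siblings that separate $j$ from $l$. Denote their size by $2^k$, and put $P=p(A)\ge p_j$. We examine $G_l-G_j$ level by level.

- Levels above $k$ contribute nothing.
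- Level $k$ contributes at least $(1-\delta)w_kP$, since $p(B)=0$.
- At a level $i<k$, the pair containing $l$ has no mass. The pair containing $j$ adds at most $C_hw_iP$ to $G_j$.

So in all cases,
$$G_l-G_j\ge-C_hWw_kP. \tag{9}$$

Now suppose that $P\le(1+\varepsilon)p_j$, and consider the pair containing $j$ at a level $i<k$. If $j$ is in the left block, the right block has no mass. If $j$ is in the right block, the left block has at most $\varepsilon$ times its mass. In both cases, (8) bounds the addition to $G_j$ by $\delta w_iP$. Hence
$$G_l-G_j\ge(1-\delta-W\delta)w_kP=\tfrac12w_kP\qquad\text{if }P\le(1+\varepsilon)p_j. \tag{10}$$

*Step 3: lowering the mass threshold.* Let $\mu_t=(1+\varepsilon)^{-t}$. By induction on $t\ge-1$, we construct $(1,\mu_t)$-barriers $T^{(t)}$ of height at most $H_tm^b$, for all powers of two $m$. For $t=-1$, condition (B2) is empty, and we take the zero map with $H_{-1}=0$.

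Let $\Pi_k$ send $p$ to the vector of masses of the blocks of size $2^k$. Using the barriers already built on $m/2^k$ sites, put
$$T(p)=4G(p)+(4C_hW+2)\sum_{k=0}^{K-1}w_k\,\Pi_k^\top T^{(t-1)}(\Pi_kp).$$
Take $p,j,l,k,P$ as in Step 2, with $p_j\ge\mu_t$. By (B1), every term of the sum contributes a nonnegative amount to $T_l-T_j$. There are two cases.

- If $P<\mu_{t-1}$, then (10) applies.
- If $P\ge\mu_{t-1}$, then (B2) applies to $\Pi_kp$. The $k$th term contributes at least $(4C_hW+2)w_kP$, which compensates for (9).

In both cases $T_l-T_j\ge2w_kP\ge2p_j$, so Lemma 6 yields $T^{(t)}$. Since $\sum_kw_k(m/2^k)^b\le(1+W)m^b$, we may take $H_t=C_1(H_{t-1}+1)$, with $C_1\ge1$ independent of $t$ and $m$. Thus $H_t\le(2C_1)^{t+1}$.

*Step 4: summing over thresholds.* Choose $r$ with $(1+\varepsilon)^{r-1}=4C_1$, and normalize $T_1^{(t)}=0$. The series
$$\sum_{t\ge0}\mu_{t-1}^{\,r-1}T^{(t)}$$
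converges uniformly, satisfies (B1), and has height at most $16C_1^2m^b$. If $\mu_t\le p_j<\mu_{t-1}$, its $t$th term gives an increment of at least $\mu_{t-1}^{r-1}p_j\ge p_j^r$. This is (B2) with $\mu=0$. ∎

The second family has $r$ close to one. Its sector estimate follows the argument of Helson and Szegő (1960) for the angle between analytic and anti-analytic functions in a weighted space.

**Lemma 8.** For all sufficiently small $\eta>0$, there is an admissible pair with
$$r=1+\eta,\qquad b=\alpha-1-\frac\theta\pi\,\eta+O(\eta^2\ln^2\eta).$$

*Proof.* Put $\varepsilon=\eta^2$. There is a number $\varrho=O(\eta|\ln\eta|)$ such that
$$\big|1-(z/\operatorname{Re}z)^\eta\big|\le\varrho\qquad\text{whenever }z\ne0\text{ and }|\arg z|\le\pi/2-\varepsilon. \tag{11}$$
Define $\chi\in(0,\theta]$, $c$ and $b$ by
$$\sin\chi=\sqrt{1-\varrho^2}\,\sin\theta,\qquad\pi c=\chi-\varepsilon,\qquad b=1-c(1+r).$$
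Then $b$ has the stated expansion. For small $\eta$, both $b$ and $c$ are positive.

For $v\in\mathbb C^m$ and $z$ in the closed upper half-plane, let
$$F_v(z)=ie^{-i\varepsilon}\sum_kv_k(z-k)^{-c}.$$
For real $v$ and real $t$,
$$\xi_v(t):=\operatorname{Re}F_v(t)=\sum_kv_k\big[\sin\varepsilon\,(t-k)_+^{-c}+\sin\chi\,(k-t)_+^{-c}\big],$$
$$\operatorname{Re}\big(e^{i\chi}F_v(t)\big)=-\sin(\pi c)\sum_kv_k(t-k)_+^{-c}.$$
Define $T$ by $T_1=0$ and
$$\langle T(p),v\rangle=\int_{\mathbb R}\xi_p^r\,\operatorname{Re}(e^{i\chi}F_v)\,dt\qquad\text{for real }v\text{ with }\textstyle\sum_kv_k=0 .$$
The singularities have order at most $c(1+r)<1$, and $F_v=O(|t|^{-1-c})$ at infinity. So $T$ is continuous on $\Delta_m$ and $C^1$ on its relative interior.

*Sectoriality.* Let $\zeta\in\mathbb C^m$ have zero sum. Put $w=\xi_p^\eta$, $A=\int w|F_\zeta|^2$ and $B=\int w|F_{\bar\zeta}|^2$. Differentiation gives
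$$\frac4r\,\zeta^*J\zeta=e^{-i\chi}A+e^{i\chi}B+2\operatorname{Re}\Big(e^{i\chi}\int wF_\zeta F_{\bar\zeta}\Big).$$
The function $F_p$ does not vanish, and its argument lies in $[\pi/2-\chi,\pi/2-\varepsilon]$. Thus $F_p^\eta F_\zeta F_{\bar\zeta}$ is analytic in the upper half-plane. It has integrable boundary singularities and is $O(|z|^{-2})$ at infinity. By Cauchy's theorem, its integral over $\mathbb R$ is zero.

Subtracting this integral and using (11), we get $|\int wF_\zeta F_{\bar\zeta}|\le\varrho\sqrt{AB}$. Hence the real part of $\frac4r\zeta^*J\zeta$ is at least
$$(A+B)\cos\chi-2\varrho\sqrt{AB}\ \ge\ \sqrt{\cos^2\chi-\varrho^2}\,|A-B|=\cot\theta\,\sin\chi\,|A-B| .$$
The inequality is Cauchy–Schwarz, since $(A-B)^2+4AB=(A+B)^2$. The imaginary part has modulus $\sin\chi\,|A-B|$, so (2) holds.

*Height.* By Jensen's inequality, $\xi_p(t)^r\le\sum_ip_i|t-i|^{-cr}$. Therefore
$$|T_k-T_l|\le\max_i\int_{\mathbb R}|t-i|^{-cr}\,\big|(t-k)_+^{-c}-(t-l)_+^{-c}\big|\,dt\le Cm^{1-c-cr}=Cm^b .$$
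For the last bound, use Hölder's inequality on $|t|\le2m$. On the rest of the line, the integrand is at most $Cm|t|^{-1-c-cr}$.

*Increments.* Let $p\in\Delta_m^j$ and $l>j$. Every summand of $\xi_p$ decreases on $(j,\infty)$. Using $x^r-y^r\ge(x-y)^r$ for $x\ge y\ge0$, we obtain
$$\frac{T_l-T_j}{\sin\pi c}=\int_0^\infty\big(\xi_p(j+t)^r-\xi_p(l+t)^r\big)t^{-c}dt\ge(p_j\sin\varepsilon)^r\int_0^\infty\big(t^{-c}-(1+t)^{-c}\big)^rt^{-c}dt .$$
The right side is $p_j^r$ times a positive constant independent of $m$. Rescale $T$ and apply Lemma 6 with $\mu=0$. ∎

### 4.3 Hiding the sites

Fix an admissible pair $(b,r)$ and a budget $N$. Let $m$ be the least power of two with $m\ge10N(2+\ln m)$, so that $m=N^{1+o(1)}$. Let $T$ be an $(r,0)$-barrier of height at most $Cm^b$, and put $R=Cm^b+3$.

In each of the two settings below, we modify $T$ into a strictly monotone sectorial map $T'$ of height less than $R$. Let $p(x)$ solve the VI for $T'+x$ on $\Delta_m$. For a matrix $V\in\mathbb R^{n\times m}$ with orthonormal columns $v_l$, define
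$$g_V(z)=-Vp(V^\top z),\qquad Q=\{z:\|z\|\le2R\sqrt m\},\qquad D=4R\sqrt m .$$
By Lemma 5, $g_V$ is sectorial.

For $u=(2R,\dots,2R,R)$, the last site is always strictly the cheapest, so $p(u)=\mathbf e_m$. Testing the gap at $Vu\in Q$ gives
$$\operatorname{Gap}(z)\ge R-\langle v_m,z\rangle. \tag{12}$$

Given a tolerance $0<\varepsilon\le1/(2m)$, let $j(x)\le m+1$ be the least index such that $|x_l|\le\varepsilon$ for all $l\ge j(x)$. The next lemma is the random rotation argument of Woodworth and Srebro (2016), with random progress as in Arjevani et al. (2023).

**Lemma 9.** Let $\hat p(x)$ be an unbiased estimate of $p(x)$. Suppose that its random seed contains an integer $\Lambda\ge0$ with $\mathbb E\Lambda\le1+\ln m$. Suppose also that, outside a set of seeds of probability $1/(10N)$, the following hold for all $x$:

- $\hat p(x)$ is supported on the first $j(x)+\Lambda$ sites;
- $\hat p(x)$ depends on $x$ only through $j(x)$ and the coordinates $x_l$ with $l\le j(x)$.

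If $n$ is large enough, then for every method there is a $V$ such that, with the oracle $-V\hat p(V^\top z)$, the expected gap after $N$ calls is at least $R/3$.

*Proof.* Draw $V$ uniformly at random. Put $j_0=0$ and $j_t=\sum_{i\le t}(1+\Lambda_i)$. With probability at least $0.8$, no seed is exceptional and $j_N<m$. Fix such seeds and the internal randomness of the method. Let $z_1,\dots,z_N$ be the queries, and let $z_{N+1}$ be the output.

Call $z_t$ *regular* if $|\langle v_l,z_t\rangle|\le\varepsilon$ for all $l>j_{t-1}$. Consider an auxiliary run in which, at call $t$, the coordinates of $V^\top z_t$ beyond $j_{t-1}+1$ are set to zero and $\hat p$ is truncated after site $j_t$. For a regular query, this does not change the answer.

In the auxiliary run, $z_t$ depends only on $v_1,\dots,v_{j_{t-1}}$. Given these vectors, each later $v_l$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. By Chebyshev's inequality, the probability that some $z_t$ is not regular is at most
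$$\frac{(N+1)mD^2}{\varepsilon^2(n-m)},$$
which is below $0.1$ for large $n$.

So with probability at least $0.7$, the two runs coincide and $|\langle v_m,z_{N+1}\rangle|\le\varepsilon$. Then (12) gives a gap of at least $R/2$. Averaging over $V$ finishes the proof. ∎

### 4.4 Analysis for deterministic setting

**Lemma 10.** If $(b,r)$ is admissible and $\nu\le1/(2r-1)$, then $\gamma(\nu)\le(1+\nu)/2+\nu b$.

*Proof.* Take $T'_k(p)=T_k(p)+p_k^r+k/m$. Let $j=j(x)<m$, and let $y$ solve the VI for $T'+x$ on the face $\Delta_m^j$. For $l>j$, properties (B1) and (B2) give
$$T'_l(y)+x_l-T'_j(y)-x_j\ge1/m-2\varepsilon\ge0 .$$
Hence $p(x)=y$. Lemma 9 therefore applies to the exact oracle, with $\Lambda=0$.

Next let $u=p(x)-p(x')$. Adding the two variational inequalities gives $\|u\|_{r+1}^{r+1}\le\|x-x'\|\,\|u\|$. By Hölder's inequality,
$$\|u\|^{2r}\le\|u\|_1^{r-1}\|u\|_{r+1}^{r+1}\le2^{r-1}\|x-x'\|\,\|u\| .$$
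Since also $\|u\|\le2$, the operator $g_V$ is $\nu$-Hölder with constant $2$. Rescaling to $L_\nu=D=1$ yields
$$\mathcal H_N(\nu)\ge\frac{R}{6(4R\sqrt m)^{1+\nu}}=N^{-(1+\nu)/2-\nu b-o(1)} .$$
This proves the lemma. ∎

Together with (6) and the two families of barriers, this gives the deterministic result.

**Theorem 2.** Let $0<\theta<\pi/2$, and let $\bar\gamma$ be as in (1).

1. For every $\nu\in(0,1)$,
$$\max\Big\{\frac{1+\nu}2,\ \bar\gamma-\frac\theta\pi(1-\nu)\Big\}\le\gamma(\nu)<\bar\gamma .$$
Moreover, $\gamma(\nu)>(1+\nu)/2$ if $\nu>e^{-\pi\cot\theta}$.
2. As $\nu\to0$, we have $\gamma(\nu)=(1+\nu)/2+o(\nu)$.
3. As $\nu\to1$, we have $\bar\gamma-\gamma(\nu)\ge\big(\frac{\theta}{2\pi}-o(1)\big)(1-\nu)$.

*Proof.* The lower bounds on $\gamma$ follow from (6) and the two limits in (4).

Note that $\bar\gamma=(1+\nu)/2+\nu(\alpha-1)$. For small $\eta$, Lemma 8 gives $b<\alpha-1$ and $1/(2r-1)\ge\nu$. Lemma 10 then gives $\gamma(\nu)<\bar\gamma$. The choice $\eta=(1-\nu)/(2\nu)$ gives part 3.

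By Lemmas 7 and 10, for each $b>0$ we have $\gamma(\nu)\le(1+\nu)/2+\nu b$ for all sufficiently small $\nu$. This gives part 2. ∎

### 4.5 Analysis for stochastic setting

We now make the operator Lipschitz. A small amount of mass then passes the barrier, and the noise hides it. The oracle uses unbiased random truncation (Rhee and Glynn, 2015).

**Lemma 11.** If $(b,r)$ is admissible and $s>b+1/2$, then
$$E(s)\le s+\frac12-\frac{s-b-1/2}{r}. \tag{13}$$

*Proof.* Let $\mu\in(0,1]$ and take $T'(p)=T(p)+\mu^{r-1}p$. Then $p(\cdot)$ and $g_V$ are Lipschitz with constant $L=\mu^{1-r}$.

Given $x$, put $j=j(x)$. Let $\bar x$ be obtained from $x$ by setting the coordinates $l\ge j$ to zero, and let $\bar p=p(\bar x)$.

*The mass beyond $j$.* Let $c$ be the least cost at this equilibrium. For $l\ge j$, we have $\mu^{r-1}\bar p_l=[c-T_l(\bar p)]_+$. By (B1), the sequence $(\bar p_l)_{l\ge j}$ is nonincreasing.

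Suppose that the last occupied site is some $l>j$, and put $P=\sum_{k\ge j}\bar p_k$. Let $p'$ be obtained from $\bar p$ by moving all mass beyond $j$ to site $j$. Monotonicity of $T$, followed by (B1) and (B2) at $p'$, gives
$$\sum_{k>j}\bar p_k\big(T_k(\bar p)-T_j(\bar p)\big)\ge\sum_{k>j}\bar p_k\big(T_k(p')-T_j(p')\big)\ge P^r\sum_{k>j}\bar p_k .$$
Hence
$$P^r\le T_l(\bar p)-T_j(\bar p)=\mu^{r-1}(\bar p_j-\bar p_l)\le\mu^{r-1}P,$$
so $P\le\mu$. Since the sequence is nonincreasing, $i\,\bar p_{j+i}\le P$. Therefore
$$\sum_{i\ge1}i\,\bar p_{j+i}^{\,2}\le\mu^2. \tag{14}$$
If no site beyond $j$ is occupied, (14) is trivial.

*The oracle.* Draw $\Lambda\in\{1,\dots,m\}$ with $\mathbb P(\Lambda\ge i)=1/i$. Independently, draw $B\in\{0,1\}$ with mean $1/(10N)$. Set
$$\hat p(x)=\sum_{k\le j}\bar p_k\mathbf e_k+\sum_{1\le i\le\Lambda}i\,\bar p_{j+i}\,\mathbf e_{j+i}+10NB\,\big(p(x)-\bar p\big),$$
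omitting indices above $m$. This estimate is unbiased. By (14), its variance is at most $\mu^2+10NmL^2\varepsilon^2$. We choose $\varepsilon$ so small that this is at most $2\mu^2$. Lemma 9 applies, with exceptional set $\{B=1\}$.

*Rescaling.* After normalizing to $L=D=1$, we obtain
$$\mathcal R_N\Big(\frac{\sqrt2\,\mu^r}{4R\sqrt m}\Big)\ge\frac{\mu^{r-1}}{48Rm}.$$
Choose $\mu$ so that the noise level on the left is $N^{-s}$. Then $\mu^r=N^{b+1/2-s+o(1)}$, which is at most one for large $N$. The right side becomes $N^{-s-1/2+o(1)}/\mu$, and (13) follows. ∎

We can now state the main result.

**Theorem 3.** Let $0<\theta<\pi/2$, $\alpha=2-2\theta/\pi$ and $s^*=3/2-\theta/\pi$. Then
$$\begin{aligned}
&E(s)=s+\tfrac12 &&\text{for }0<s\le\tfrac12,\\
&1<E(s)<\min\{\alpha,\ s+\tfrac12\} &&\text{for }\tfrac12<s<s^*,\\
&E(s)=\alpha &&\text{for }s\ge s^* .
\end{aligned}$$
In particular, for $\sigma=LDN^{-s}$, the rate $LD^2N^{-\alpha}+\sigma D/\sqrt N$ is attainable up to $N^{o(1)}$ if and only if $s\le1/2$ or $s\ge s^*$.

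*Proof.* *Lower bounds on $E$.* Letting $\beta\to0$ in (6) gives $E(s)\ge s+1/2$ for $s\le1/2$. For $s>1/2$, any sufficiently small $\beta$ gives $E(s)>1$. Letting $\beta\to1$ gives
$$E(s)\ge\min\{\alpha,\ s+1/2-\theta/\pi\},$$
and the right side equals $\alpha$ for $s\ge s^*$.

*Upper bounds on $E$.* For $s\le1/2$, use (3). For $s>1/2$, apply Lemma 7 with some $b<s-1/2$. Then (13) gives $E(s)<s+1/2$. If $s\le\alpha-1/2$, this also gives $E(s)<\alpha$.

For $s>\alpha-1/2$, substitute the pairs of Lemma 8 into (13). As $\eta\to0$,
$$E(s)\le1+b+\frac{\eta}{1+\eta}\Big(s-b-\frac12\Big)=\alpha+\eta\,(s-s^*)+O(\eta^2\ln^2\eta).$$
Thus $E(s)\le\alpha$, and the inequality is strict when $s<s^*$. ∎

## 5 Conclusion

Acceleration and averaging of noise are fully compatible at the two ends of the scale between minimization and monotone VIs, and at no angle in between. For every $\theta\in(0,\pi/2)$, every method loses a polynomial factor against the additive rate exactly when $\sigma=LDN^{-s}$ with
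$$\frac12<s<\frac32-\frac\theta\pi .$$
The same barriers rule out the interpolated Hölder rate for all $\nu\in(0,1)$. Algorithm 1 attains the optimal stochastic exponent outside this interval as $\beta\to0$ or $\beta\to1$, and gives partial acceleration inside it.

Three questions remain open.

- What are the exact values of $E(s)$ inside the interval and of $\gamma(\nu)$? Our bounds are (6), (13) and Lemma 10.
- Does $\gamma(\nu)=(1+\nu)/2$ hold exactly for all sufficiently small $\nu$?
- Can the method choose $\theta$ and $\beta$ adaptively? It needs no smoothness or noise parameters, but the best $\beta$ depends on them.
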